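\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\GG}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Bercovici--Pata theorem in the complex plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given an infinitesimal triangular array of probability measures on $\C$, realize each row by freely independent normal operators. We prove that the Brown measures of the row sums converge weakly if and only if the classical convolutions of the rows do. The correspondence between the limits is one-to-one, and it extends the Bercovici--Pata bijection to all infinitely divisible laws in the plane. No moments are assumed; we show that the Brown measure of a sum of free normal operators can be defined without them.
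\end{abstract}

\maketitle

\section{Introduction}

A probability measure on $\C$ is the distribution of a complex random variable, and also of a normal operator affiliated with a tracial von Neumann algebra. Adding independent random variables leads to the classical convolution $*$. A sum $S$ of free normal operators is usually not normal, and the role of its distribution is taken by its \emph{Brown measure} $\beta_S$ \cite{Brown,HS}, the analogue of the eigenvalue distribution of a matrix. When the summands are selfadjoint, $\beta_S$ is the free additive convolution of their distributions.

Consider an array $\{\mu_{nk}:n\ge1,\,1\le k\le k_n\}$ of probability measures on $\C$ which is \emph{infinitesimal}, that is,
\[
\lim_{n\to\infty}\max_{1\le k\le k_n}\mu_{nk}(\{z:|z|\ge\varepsilon\})=0,\qquad\varepsilon>0.
\]
Let $c_n\in\C$, let $T_{n1},\dots,T_{nk_n}$ be free normal operators with distributions $\mu_{n1},\dots,\mu_{nk_n}$, and set
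\begin{equation}\label{sums}
\mu_n=\mu_{n1}*\cdots*\mu_{nk_n}*\delta_{c_n},\qquad S_n=T_{n1}+\cdots+T_{nk_n}+c_n.
\end{equation}
The possible limits of $\mu_n$, and the conditions for convergence, are classical \cite{GK,Rv}. For arrays on $\R$, Bercovici and Pata \cite{BP} discovered that $\mu_n$ and $\beta_{S_n}$ converge simultaneously when the measures in each row are equal. They described the limits for general rows in \cite{BP2}. Chistyakov and G\"otze \cite{CG} proved the equivalence for all infinitesimal arrays on $\R$, and Bercovici and Wang \cite{BW} found a second proof.

Less is known in the plane. Brown measures have been computed for $R$-diagonal operators and for various sums; see for instance \cite{HL,BL,BZ}. Infinite divisibility, stability and limit theorems in the rotation invariant, $R$-diagonal setting are studied in \cite{BNNS,KT,COR}. Convergence to Brown measures for polynomials in Gaussian matrices is proved in \cite{Han,CKMYZ}. The planar limit theorems of \cite{HHW} concern a different operation, bi-free convolution, in which the real and imaginary parts of the sum commute. Two facts stand in the way of a general theorem for $\beta_{S_n}$. The Brown measure is not a continuous function of the $*$-distribution (see \cite{Sn}), and it does not determine the $*$-distribution.

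We will show that, nevertheless, $\beta_{S_n}$ converges weakly if and only if $\mu_n$ does, for every infinitesimal array on $\C$. Each of the two limits determines the other. For arrays on $\R$ this is the theorem of \cite{CG,BW}. The usual definition of $\beta_S$ requires a logarithmic moment, and we will see that this requirement can be dropped for sums of free normal operators.

The argument has two main ingredients, both of which appear to be new. The first is an estimate of the small singular values of $S-\lambda$, with an absolute constant, valid for all finite sums $S$ of free normal operators. The second is the fact that a limiting Brown measure determines the L\'evy triplet of the array. To prove it we extend the logarithmic potential to the upper half-space in $\R^3$. For a limit law, the Legendre transform of this extension is harmonic for the hyperbolic metric, and a maximum principle applies.

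The transform we use comes from the physics literature (see \cite{JN}); it was combined with the subordination theorem of \cite{BMS} in \cite{BSS}. The idea that a large Cauchy transform forces the summands to concentrate is taken from the selfadjoint results of \cite{BV,Bel}, and our treatment of the centering follows \cite{CG,BW}.

Section 2 describes the transform and its subordination property. The estimate is proved in Section 3, the uniqueness of the triplet in Section 4, and the main result, Theorem \ref{main}, in Section 5. In Section 6 we drop normality and show that, for uniformly bounded infinitesimal free summands, convergence of the sums in $*$-distribution implies convergence of their Brown measures.

\section{Preliminaries}

We view $\C$ as the horizontal plane in $\R^3=\C\times\R$. For $q=(\lambda,\eta)$, write $Pq=\lambda$ and $h(q)=\eta$. Set $\HH=\{q:h(q)>0\}$, $e=(0,1)\in\HH$, and $x^\sharp=x/|x|^2$ for $x\ne0$. When vectors of $\R^3$ are multiplied, they are regarded as purely imaginary quaternions. Then $x^\sharp=-x^{-1}$, and hence
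\begin{equation}\label{inv}
x^\sharp-y^\sharp=x^\sharp(x-y)y^\sharp,\qquad|x^\sharp-y^\sharp|=\frac{|x-y|}{|x||y|}.
\end{equation}
The area of a set $D\subset\C$ is denoted by $|D|$, and area measure by $d\lambda$.

All operators are affiliated with a von Neumann algebra $\mathcal A$ with a faithful normal tracial state $\tau$. They are said to be free if the von Neumann algebras they generate are free. For an operator $T$, define $G_T:\HH\to\HH$ by
\[
G_T(\lambda,\eta)=\Big(\tau\big[(\lambda-T)(|\lambda-T|^2+\eta^2)^{-1}\big],\ \eta\,\tau\big[(|\lambda-T|^2+\eta^2)^{-1}\big]\Big),
\]
and set $F_T=G_T^\sharp$. If $T$ is normal with distribution $\mu$, we also write $G_\mu$ and $F_\mu$, and we have
\[
G_\mu(q)=\int_\C(q-z)^\sharp\,d\mu(z).
\]
Note that $G_{(T-\lambda)/r}(q)=rG_T(\lambda+rq)$ for $r>0$ and $\lambda\in\C$. Now set
\[
[q]=\begin{pmatrix}i\eta&\lambda\\ \bar\lambda&i\eta\end{pmatrix},\qquad
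\mathbf T=\begin{pmatrix}0&T\\T^*&0\end{pmatrix},\qquad R_T(q)=([q]-\mathbf T)^{-1}.
\]
Since $\tau$ is a trace, $(\mathrm{id}\otimes\tau)R_T(q)=[G_T(q)]^*=[F_T(q)]^{-1}$. Using the normalized trace on $M_2(\mathcal A)$, we obtain
\begin{equation}\label{norms}
|G_T(q)|\le\|R_T(q)\|_1\le\|R_T(q)\|_2=\Big(\frac{h(G_T(q))}{h(q)}\Big)^{1/2},
\end{equation}
and in particular $h(F_T(q))\ge h(q)$. We also have $\|R_T(q)\|\le1/h(q)$. The resolvent identity then shows that $G_T$ and all its derivatives are locally bounded, uniformly in $T$, and that
\begin{equation}\label{harnack}
|G_T(q')|\le\Big(1+\frac{|q-q'|}{h(q')}\Big)\Big(\frac{h(G_T(q))}{h(q)}\Big)^{1/2},\qquad q,q'\in\HH.
\end{equation}
It also shows that $G_{T_m}\to G_T$ locally uniformly when $T_m\to T$ in measure.

If $\tau(\log^+|T|)<\infty$, then $G_T$ is the gradient of
\[
L_T(\lambda,\eta)=\tfrac12\tau\log(|\lambda-T|^2+\eta^2).
\]
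This function is subharmonic in $\lambda$, and by definition $\beta_T=\frac1{2\pi}\Delta L_T(\cdot,0)$; see \cite[Section 2]{HS}. By approximation, $G_T$ is for every $T$ the gradient of a function which is subharmonic in $\lambda$.

The following result is a reformulation of \cite[Theorem 2.2]{BMS}.

\begin{thm}\label{sub}
Let $T_1,\dots,T_k$ be free operators which are either all bounded or all normal, let $S$ be their sum, and let $q\in\HH$. There exist $\omega_1,\dots,\omega_k\in\HH$ such that
\[
h(\omega_j)\ge h(q),\qquad F_{T_j}(\omega_j)=F_S(q),\qquad q=F_S(q)+\sum_{j=1}^k(\omega_j-F_S(q)).
\]
\end{thm}

\begin{proof}
For two bounded summands, $\mathbf T_1$ and $\mathbf T_2$ are free over $M_2(\C)$. The theorem in \cite{BMS} gives these relations with $2\times2$ matrices in place of the $\omega_j$. It also states that $\omega_1$ is the limit, from any starting point, of the iterates of $w\mapsto q+H_2(q+H_1(w))$, where $H_j(w)=F_{T_j}(w)-w$. This map preserves the set of matrices $[w]$ with $h(w)\ge h(q)$, so $\omega_1$ and $\omega_2$ are of that form. The case of $k$ bounded summands follows by induction.

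For normal summands, replace $T_j$ by $T_j1_{\{|T_j|\le m\}}$ and let $m\to\infty$. The transforms of the summands converge uniformly on $\{h\ge h(q)\}$, and their limits vanish at infinity in this set. Since $G_S(q)\ne0$, the corresponding points $\omega_j$ stay bounded, and we pass to a convergent subsequence.
\end{proof}

Given a probability measure $\mu$ on $\C$ and $\omega\in\HH$, define
\[
E_\mu(\omega)=\omega-F_\mu(\omega),\qquad t_\mu(\omega)=1-\frac{h(\omega)}{h(F_\mu(\omega))}\in[0,1),\qquad\theta_\mu=\frac{t_\mu}{1-t_\mu}.
\]
We also set $f_\mu(g)=\int(z^\sharp-g)^\sharp\,d\mu(z)$ for $g\in\HH$. The integrand equals
\begin{equation}\label{taylor}
\frac{z-|z|^2g}{1-2\langle g,z\rangle+|z|^2|g|^2}=z+2\langle g,z\rangle z-|z|^2g+O(|z|^3)\qquad(z\to0),
\end{equation}
and it is interpreted as $0$ at $z=0$.

\begin{lem}\label{single}
Let $F,E,t,\theta$ be the values of $F_\mu,E_\mu,t_\mu,\theta_\mu$ at $\omega$, and let $F',E',\theta'$ be the corresponding values at $\omega'$.
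\begin{enumerate}
\item $\displaystyle\int\frac{d\mu(z)}{|\omega-z|^2}=\frac1{(1-t)|F|^2}$ and $\displaystyle\int\frac{|z-E|^2}{|\omega-z|^2}\,d\mu(z)=\theta$.
\item If $|F|\le1$, then $\mu(\{|z-\omega|\le2\})\ge(1-t)/4$ and $\mu(\{|z-E|>1\})\le8t$.
\item If $|F|,|F'|\le1$ and $\theta\theta'\le1/4$, then $|E-E'|\le4\sqrt{\theta\theta'}$.
\item $|E-f_\mu(\omega^\sharp)|=|f_\mu(\omega^\sharp)|^2|F|/|\omega|^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Set $u=(\omega-z)^\sharp$, so that $G=F^\sharp$ is the mean of $u$. Taking heights gives the first identity in (1). Hence $\int|u-G|^2d\mu=\theta|G|^2$, which is the second identity by \eqref{inv}.

If $|F|\le1$, then $|G|\ge1$, and the Schwarz inequality gives
\[
|G|\le\mu(\{|z-\omega|\le2\})^{1/2}(1-t)^{-1/2}|G|+|G|/2.
\]
Also, $|z-E|>1$ implies $|\omega-z|\le2|z-E|$, so that $\mu(\{|z-E|>1\})\le\min(1,4\theta)\le8t$. This proves (2).

By \eqref{inv}, $G(F-F')G'=G-G'=\int u(\omega-\omega')u'\,d\mu$. Therefore
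\[
G(E-E')G'=-\int(u-G)(\omega-\omega')(u'-G')\,d\mu,
\]
and $|E-E'|\le\sqrt{\theta\theta'}\,|\omega-\omega'|$. Assertion (3) follows because $|\omega-\omega'|\le|E-E'|+2$.

Finally, let $\delta=G-\omega^\sharp$. We have $E=-\omega\delta F$ by \eqref{inv}. Since
\[
-\omega(u-\omega^\sharp)\omega=\omega(\omega-z)^{-1}z=(z^\sharp-\omega^\sharp)^\sharp,
\]
we also have $f_\mu(\omega^\sharp)=-\omega\delta\omega$. Thus $E-f_\mu(\omega^\sharp)=\omega\delta E$, and (4) follows by taking absolute values.
\end{proof}

\section{Brown Measures of Free Sums}

For an operator $S$, set $M_S(\lambda)=\sup_{\eta>0}|G_S(\lambda,\eta)|$. This function controls the small singular values of $S-\lambda$, since $\tau(1_{[0,\eta]}(|S-\lambda|))\le2\eta M_S(\lambda)$.

\begin{thm}\label{weak}
There is an absolute constant $C$ such that, for every finite sum $S$ of free normal operators,
\[
|\{\lambda\in\C:M_S(\lambda)>y\}|\le C/y^2,\qquad y>0.
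\]
\end{thm}

\begin{proof}
After a dilation we may take $y=1$. Let $Q=\{q\in\HH:|F_S(q)|<1\}$; we must bound the area of $PQ$, and we may assume that $Q$ is not empty. Denote by $\mu_j$ the distributions of the summands. For $q\in Q$, choose $\omega_j$ as in Theorem \ref{sub}, and let $E_j,t_j,\theta_j$ be the values of $E_{\mu_j},t_{\mu_j},\theta_{\mu_j}$ at $\omega_j$. Then
\begin{equation}\label{budget}
q=F_S(q)+\sum_jE_j,\qquad\sum_jt_j=1-\frac{h(q)}{h(F_S(q))}<1.
\end{equation}

For each $j$, choose a point of the set $\{|F_{\mu_j}|\le1\}$ at which $t_{\mu_j}$ is at most twice its infimum over this set. This is possible even if the infimum is zero. Indeed, Lemma \ref{single}(1) shows in that case that $\int|z-E|^2(1+|z-E|)^{-2}d\mu_j(z)$ can be made arbitrarily small, so $\mu_j$ is a point mass and $t_{\mu_j}\equiv0$. Let $E_j^0,t_j^0,\theta_j^0$ be the values at the chosen point. They do not depend on $q$, and we have $t_j^0\le2t_j$ and $\sum_jt_j^0<2$. Let $\rho$ be the sum over $j$ of the images, under $z\mapsto z-PE_j^0$, of the restrictions of $\mu_j$ to $\{|z-E_j^0|>1\}$. By Lemma \ref{single}(2), $\rho(\C)\le16$. We split $Q$ into two parts.

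Assume first that $t_j\le9/10$ for all $j$. If $t_j^0\le1/40$, then $\theta_j\theta_j^0\le9/39<1/4$ and $\theta_j\theta_j^0\le25t_j^2$, so $|E_j-E_j^0|\le20t_j$. There are fewer than $80$ other indices, and for each of them the ball of radius $2$ about $\omega_j$ has $\mu_j$-measure at least $1/40$. A maximal disjoint family of balls with this radius and this property has at most $40$ members, and $\omega_j$ is within distance $4$ of one of their centers. By \eqref{budget}, this part of $Q$ is covered by at most $40^{80}$ balls whose radius is an absolute constant.

Assume next that $t_i=1-\varepsilon>9/10$ for some $i$. Then $\sum_{j\ne i}t_j<\varepsilon$, and $\theta_j\theta_j^0\le4t_j^2<1/4$ for $j\ne i$. Set $x=q-\sum_jE_j^0$. Lemma \ref{single}(3) yields
\[
|x+E_i^0-\omega_i|=\Big|\sum_{j\ne i}(E_j-E_j^0)\Big|\le8\varepsilon.
\]
Let $J=\int|\omega_i-z|^{-1}d\mu_i(z)$ and $I=\int(|\omega_i-z|+8\varepsilon)^{-1}d\mu_i(z)$. We have $J\ge|G_S(q)|\ge1$. By the Schwarz inequality and Lemma \ref{single}(1),
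\[
J^2\le I\int\frac{|\omega_i-z|+8\varepsilon}{|\omega_i-z|^2}\,d\mu_i(z)=I\,(J+8|G_S(q)|^2)\le9IJ^2.
\]
Consequently $\int|x+E_i^0-z|^{-1}d\mu_i(z)\ge1/9$. If $|Px|>19$, the set $\{|z-E_i^0|\le1\}$ contributes at most $1/18$ to this integral, and so
\[
\int\frac{d\rho(z)}{|Px-z|}\ge\frac1{18}.
\]
Now $\int_U|\lambda-z|^{-1}d\lambda\le2\sqrt{\pi|U|}$ for every Borel set $U$. It follows that the points $Px$ which satisfy the last inequality form a set of area at most $4\pi(18\cdot16)^2$. The theorem is proved.
\end{proof}

Denote by $\GG$ the closure, under locally uniform convergence in $\HH$, of the set of functions $G_S$ with $S$ a finite sum of free normal operators. This set is compact, and convergence in $\GG$ implies the convergence of all derivatives. It is invariant under the maps $G\mapsto rG(\lambda+r\,\cdot)$. By \eqref{harnack}, a function in $\GG$ either vanishes identically or takes all its values in $\HH$. Every $G\in\GG$ is the gradient of a function $L$ which is subharmonic in $\lambda$. We call $L$ a \emph{potential} of $G$.

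\begin{prop}\label{cont}
Let $G\in\GG$ have potential $L$. As $\eta\to0$, the functions $L(\cdot,\eta)$ converge in $L^1_{\rm loc}(\C)$ to a function $L(\cdot,0)$, and $\beta_G=\frac1{2\pi}\Delta L(\cdot,0)$ is a positive measure. Moreover:
\begin{enumerate}
\item if $G_n\to G$ in $\GG$, then $\beta_{G_n}\to\beta_G$ vaguely;
\item if $r_jG(r_jq)\to aq^\sharp$ for some sequence $r_j\to\infty$, then $\beta_G(\C)=a$.
\end{enumerate}
\end{prop}

\begin{proof}
Theorem \ref{weak} implies $\int_D|G(\lambda,\eta)|\,d\lambda\le2\sqrt{C|D|}$ for every disk $D$, first for $G=G_S$ and then for all $G\in\GG$. Hence
\[
\int_D|L(\lambda,\eta)-L(\lambda,\eta')|\,d\lambda\le2\sqrt{C|D|}\,|\eta-\eta'|.
\]
This proves the first assertion. Since the bound is uniform over $\GG$, and the potentials of $G_n$ converge locally uniformly in $\HH$ when normalized at $e$, it also proves (1). Finally, let $\varphi\ge0$ be continuous, compactly supported and radially decreasing, with $\varphi(0)=1$. The measure associated with $aq^\sharp$ is $a\delta_0$, so (1) gives $\int\varphi(z/r_j)\,d\beta_G(z)\to a$. This is (2).
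\end{proof}

For a finite sum $S$ of free normal operators we now define $\beta_S=\beta_{G_S}$. This is a probability measure, because $S/r\to0$ in measure as $r\to\infty$. It is the usual Brown measure if $\tau(\log^+|S|)<\infty$. If $S$ is normal with distribution $\mu$, then $\frac1{2\pi}\Delta L(\cdot,\eta)$ is the convolution of $\mu$ with the approximate identity
\begin{equation}\label{kernel}
\frac{\eta^2}{\pi(|z|^2+\eta^2)^2},
\end{equation}
and therefore $\beta_S=\mu$.

\section{The Limit Laws}

A \emph{triplet} $\Gamma=(\gamma,A,\Pi)$ consists of a point $\gamma\in\C$, a positive semidefinite real matrix $A$ acting on $\C=\R^2$, and a positive measure $\Pi$ on $\C\setminus\{0\}$ which integrates $\min(1,|z|^2)$. The infinitely divisible laws in the plane are the measures $\nu_*^\Gamma$ with Fourier transforms
\[
\exp\Big[i\langle\gamma,\xi\rangle-\tfrac12\langle A\xi,\xi\rangle+\int\Big(\exp(i\langle\xi,z\rangle)-1-\frac{i\langle\xi,z\rangle}{1+|z|^2}\Big)d\Pi(z)\Big].
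\]
We associate with $\Gamma$ the real analytic map $K_\Gamma:\HH\to\R^3$ given by
\[
K_\Gamma(g)=g^\sharp+\gamma+2APg-(\tr A)g+\int\Big[(z^\sharp-g)^\sharp-\frac z{1+|z|^2}\Big]d\Pi(z).
\]
Part (2) of the next lemma adapts an estimate of Biane \cite{Biane}.

\begin{lem}\label{K}
The map $K=K_\Gamma$ has the following properties.
\begin{enumerate}
\item $K$ determines $\Gamma$.
\item If $g\ne g'$ and $K(g),K(g')\in\HH$, then $0<|K(g)-K(g')|\le2|g^\sharp-g'^\sharp|$.
\item $r^{-1}K(g/r)\to g^\sharp$ as $r\to\infty$, locally uniformly in $\HH$.
\item $\operatorname{div}K(g)=h(K(g))/h(g)$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\omega=g^\sharp$ and $K(g)=\omega+\phi(\omega)$. By \eqref{inv},
\begin{equation}\label{Theta}
h(K(g))=h(\omega)(1-\Theta(\omega)),\qquad\Theta(\omega)=\frac{\tr A}{|\omega|^2}+\int\frac{|z|^2}{|\omega-z|^2}\,d\Pi(z).
\end{equation}
The function $-\frac\eta{2\pi}\partial_\eta\Theta(\cdot,\eta)$ is the convolution of $(\tr A)\delta_0+|z|^2\Pi$ with \eqref{kernel}. Thus $K$ determines $\Pi$, and the remaining affine terms determine $\gamma$ and $A$.

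The linear map $g\mapsto2APg-(\tr A)g$ has norm $\tr A$. Hence \eqref{inv} and the Schwarz inequality give
\[
\frac{|\phi(\omega)-\phi(\omega')|}{|\omega-\omega'|}\le\frac{\tr A}{|\omega||\omega'|}+\int\frac{|z|^2\,d\Pi(z)}{|\omega-z||\omega'-z|}\le\sqrt{\Theta(\omega)\Theta(\omega')}.
\]
The right side is less than $1$ under the hypothesis of (2), and (2) follows.

For (3), the affine terms and the integral over $|z|\le1$ contribute $O(1/r)$, by \eqref{taylor}. For the rest use dominated convergence, noting that
\begin{equation}\label{scale}
r^{-1}(z^\sharp-g/r)^\sharp=(rz^\sharp-g)^\sharp,\qquad|(rz^\sharp-g)^\sharp|\le1/h(g).
\end{equation}

The identity in (4) is linear in $K$. It holds for constants in $\C$. It holds for $(g-\zeta)^\sharp$ with $\zeta\in\C$, where both sides equal $|g-\zeta|^{-2}$. It also holds for $2APg-(\tr A)g$, where both sides equal $-\tr A$.
\end{proof}

We say that a nonzero $G\in\GG$ \emph{belongs to} $\Gamma$ if $K_\Gamma(G(q))=q$ for all $q\in\HH$. By Lemma \ref{K}(2) there is at most one such function; its existence is proved in the next section. The parameter $\kappa$ below will account for L\'evy mass which escapes to infinity.

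\begin{lem}\label{mass}
Assume that $G\in\GG$ is not zero, $\kappa\ge0$, and
\begin{equation}\label{killed}
K_\Gamma(G(q))-\kappa G(q)^\sharp=q,\qquad q\in\HH.
\end{equation}
Then $\beta_G$ is a probability measure if and only if $\kappa=0$. In that case $rG(rq)\to q^\sharp$ as $r\to\infty$.
\end{lem}

\begin{proof}
Let $\widetilde G$ be a cluster point of the functions $rG(r\,\cdot)$ as $r\to\infty$. By Lemma \ref{K}(3), either $\widetilde G=0$ or $\widetilde G(q)=(1-\kappa)q^\sharp$. So $\beta_G(\C)$ is $0$ or $1-\kappa$, by Proposition \ref{cont}(2). If $\kappa=0$, the points $q_r=r^{-1}K_\Gamma(e/r)$ tend to $e$, and $rG(rq_r)=e$ for large $r$ by Lemma \ref{K}(2). Hence $\widetilde G\ne0$ in this case.
\end{proof}

\begin{lem}\label{osc}
Let $G$ belong to $\Gamma$, and let $L$ be a potential of $G$. Then $G(q)=O(1/|q|)$ at infinity, and $L$ extends continuously to $\overline\HH$ with at most one point of $\C$ removed. For each $\lambda\in\C$, the oscillation of $L$ on the hemisphere $\{q\in\overline\HH:|q-\lambda|=r\}$ tends to zero as $r\to0$ and as $r\to\infty$.
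\end{lem}

\begin{proof}
Set $F=G^\sharp$. Lemma \ref{K}(2) gives $|q-q'|\le2|F(q)-F(q')|$, and this implies the bound at infinity. If $G$ is unbounded, choose $q_j$ with $F(q_j)\to0$. These points converge, and their limit $\lambda_0$ is in $\C$ because $h(q_j)\le h(F(q_j))$. It follows that $|G(q)|\le2/|q-\lambda_0|$ for all $q$. Thus $L$ extends as claimed. In this unbounded case, $\Theta(F(q_j))<1$ by \eqref{Theta}, and Fatou's lemma shows that $A=0$ and that $\Pi$ has total mass $m\le1$.

Now consider $G_r(q)=rG(\lambda+rq)$. By the bounds just proved, these functions are uniformly bounded on the unit hemisphere for small $r$ and for large $r$. It suffices to show that each of their cluster points $\widetilde G$ is a multiple of $q^\sharp$. Indeed, $q^\sharp$ is normal to the hemisphere, so the conclusion then follows by integrating $G_r$ along meridians.

For $r\to\infty$ we apply Lemma \ref{mass}. For $r\to0$ we have $\widetilde G=0$, unless $G$ is unbounded and $\lambda=\lambda_0$. In that case $K_\Gamma(g)=\gamma'+g^\sharp+\int(z^\sharp-g)^\sharp d\Pi(z)$ for some $\gamma'\in\C$. By \eqref{scale},
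\[
r^{-1}(K_\Gamma(g/r)-\gamma')\to(1-m)g^\sharp\qquad(r\to0),
\]
locally uniformly in $\HH$. If $\widetilde G\ne0$, take $g=G_r(q)$ to see that $q+(\lambda-\gamma')/r$ tends to $(1-m)\widetilde G(q)^\sharp$ along a sequence $r\to0$. Therefore $\gamma'=\lambda$ and $\widetilde G(q)=(1-m)q^\sharp$.
\end{proof}

\begin{thm}\label{inj}
If $G_0$ belongs to $\Gamma_0$, $G_1$ belongs to $\Gamma_1$, and $\beta_{G_0}=\beta_{G_1}$, then $\Gamma_0=\Gamma_1$.
\end{thm}

\begin{proof}
Let $L_0,L_1$ be potentials, and set $u=L_0-L_1$. By Weyl's lemma, $u(\cdot,0)$ agrees, outside at most two points, with a function harmonic in $\C$. This function is $O(\log|\lambda|)$ at infinity, hence constant, and we may assume that it is zero. Lemma \ref{osc} now shows that $u(q)\to0$ as $q$ tends to infinity or to any point of $\C$, because $u$ vanishes on the equators of the hemispheres. Interchanging the indices if necessary, we conclude that $u$ attains its supremum at some point $p\in\HH$.

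Set $g_0=G_0(p)=G_1(p)$, and let $H_i$ be the Hessian of $L_i$ at $p$, so that $H_0\le H_1$. Since $K_{\Gamma_i}\circ G_i$ is the identity, the Hessian of $L_i$ is invertible throughout $\HH$, and so its signature is constant. By Lemma \ref{mass}, $r^2DG_i(re)$ tends to the derivative of $q^\sharp$ at $e$, which is $\operatorname{diag}(1,1,-1)$. Thus $H_0$ and $H_1$ both have two positive eigenvalues and one negative eigenvalue. By the monotonicity of eigenvalues, the same is true of every symmetric matrix between them.

Hence the functions $L_s=L_0-su$, $0\le s\le1$, all have gradient $g_0$ and invertible Hessian at $p$. The implicit function theorem gives a ball $B\subset\HH$ about $g_0$, and a smooth map $(s,g)\mapsto Q_s(g)$ on $[0,1]\times B$, such that $\nabla L_s(Q_s(g))=g$ and $Q_s(g_0)=p$. Note that $Q_i=K_{\Gamma_i}$ on $B$ for $i=0,1$. The Legendre transforms
\[
V_s(g)=\langle g,Q_s(g)\rangle-L_s(Q_s(g))
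\]
satisfy $\nabla V_s=Q_s$ and $\partial_sV_s=u\circ Q_s$. Therefore the function
\[
v(g)=V_1(g)-V_0(g)=\int_0^1u(Q_s(g))\,ds
\]
has a maximum at $g_0$, and $\nabla v=K_{\Gamma_1}-K_{\Gamma_0}$. By Lemma \ref{K}(4), $v$ satisfies the hyperbolic Laplace equation
\[
\Delta_{\R^3}v-\frac1{h(g)}\langle\nabla v,e\rangle=0.
\]
The strong maximum principle implies that $v$ is constant. Thus $K_{\Gamma_0}=K_{\Gamma_1}$ in $B$, hence in $\HH$ by analyticity. Lemma \ref{K}(1) completes the proof.
\end{proof}

\section{Proof of the Main Result}

Fix an infinitesimal array $\{\mu_{nk}\}$ on $\C$ and constants $c_n$, and let $\mu_n,S_n$ be as in \eqref{sums}. Set $a_{nk}=\int_{|z|<1}z\,d\mu_{nk}(z)$, and for $r\ge1$ let $\mu_{nk}^r$ be the distribution of $(T_{nk}-a_{nk})/r$. Since $\max_k|a_{nk}|\to0$, these arrays are infinitesimal, uniformly in $r$. Define
\[
b_{nk}^r=\int\frac z{1+|z|^2}\,d\mu_{nk}^r(z),\qquad s_{nk}^r=\int\frac{|z|^2}{1+|z|^2}\,d\mu_{nk}^r(z),
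\]
\[
\gamma_n^r=\frac1r\Big(c_n+\sum_ka_{nk}\Big)+\sum_kb_{nk}^r,\qquad d\sigma_n^r(z)=\sum_k\frac{|z|^2}{1+|z|^2}\,d\mu_{nk}^r(z),
\]
and $m_n(r)=|\gamma_n^r|+\sigma_n^r(\C)$. For $r=1$ we write $\overline\mu_{nk}$, $\gamma_n$ and $\sigma_n$. A calculation gives
\begin{equation}\label{rescale}
\gamma_n^r=\frac{\gamma_n}r+\int\frac{(r^2-1)z}{r(r^2+|z|^2)}\,d\sigma_n(z),\qquad
\sigma_n^r(\C)=\int\frac{1+|z|^2}{r^2+|z|^2}\,d\sigma_n(z).
\end{equation}
Thus $m_n$ is continuous, $m_n(r)\to0$ as $r\to\infty$, and $m_n(1)\le2r^3m_n(r)$.

The following lemma plays the role of \cite[Lemma 3.1]{BW}.

\begin{lem}\label{center}
There are numbers $\varepsilon_n\to0$ such that $(|b_{nk}^r|+s_{nk}^r)^2\le\varepsilon_ns_{nk}^r$ for all large $n$, all $k$, and all $r\ge1$.
\end{lem}

\begin{proof}
Omit the indices, and assume $|a|\le1/2$. Let $D=\{z:|z+a|<1\}$ and $p=\overline\mu(D^c)$, so that $\int_Dz\,d\overline\mu=ap$. Then
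\[
b=\frac{ap}r-\int_D\frac{z|z|^2}{r(r^2+|z|^2)}\,d\overline\mu(z)+\int_{D^c}\frac{rz}{r^2+|z|^2}\,d\overline\mu(z).
\]
We have $s\ge p/(5r^2)$ because $|z|\ge1/2$ on $D^c$. So the three terms are bounded by $2\sqrt{ps}$, $2s$, and $\sqrt{ps}$, the last by the Schwarz inequality. Hence $(|b|+s)^2\le9(\sqrt p+\sqrt s)^2s$, and $p,s\to0$ uniformly in $k$ and $r$.
\end{proof}

Using polar coordinates, embed $\C\setminus\{0\}$ in the compact space $\XX=[0,\infty]\times\{|\zeta|=1\}$. Write $z\otimes z$ for the real matrix $\xi\mapsto\langle\xi,z\rangle z$. A point $\gamma\in\C$ and a finite positive measure $\sigma$ on $\XX$ determine a triplet $\Gamma=(\gamma,A,\Pi)$ and a number $\kappa\ge0$ by
\[
A=\int_{\{0\}\times\{|\zeta|=1\}}\zeta\otimes\zeta\,d\sigma,\qquad
d\Pi=\frac{1+|z|^2}{|z|^2}\,d\sigma\Big|_{\C\setminus\{0\}},\qquad
\kappa=\sigma(\{\infty\}\times\{|\zeta|=1\}).
\]
We call $(\Gamma,\kappa)$ the \emph{characteristics} of $(\gamma,\sigma)$. They vanish only if $\gamma=0$ and $\sigma=0$.

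\begin{lem}\label{cluster}
Let $r_n\ge1$. Assume that, along a subsequence, $\gamma_n^{r_n}\to\gamma$, $\sigma_n^{r_n}\to\sigma$ weakly on $\XX$, and $G_{S_n/r_n}\to G\ne0$. Then $G$ satisfies \eqref{killed}, where $(\Gamma,\kappa)$ are the characteristics of $(\gamma,\sigma)$.
\end{lem}

\begin{proof}
Write $\rho_{nk}=\mu_{nk}^{r_n}$. Fix $q\in\HH$, and set $g=G(q)$. Theorem \ref{sub} provides points $\omega_{nk}$ with $h(\omega_{nk})\ge h(q)$, $G_{\rho_{nk}}(\omega_{nk})=G_{S_n/r_n}(q)$, and
\begin{equation}\label{row}
q=F_{S_n/r_n}(q)+\gamma_n^{r_n}+\sum_k\big[E_{\rho_{nk}}(\omega_{nk})-b_{nk}^{r_n}\big].
\end{equation}
By infinitesimality, $G_{\rho_{nk}}(\omega)-\omega^\sharp\to0$ uniformly in $k$ and in $h(\omega)\ge h(q)$. Hence $\omega_{nk}^\sharp\to g$ uniformly in $k$.

By \eqref{taylor}, the function
\[
N(g,z)=\frac{1+|z|^2}{|z|^2}\Big[(z^\sharp-g)^\sharp-\frac z{1+|z|^2}\Big]
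\]
extends continuously to $\HH\times\XX$. Its values at $(0,\zeta)$ and $(\infty,\zeta)$ are $2\langle g,\zeta\rangle\zeta-g$ and $-g^\sharp$. We have
\[
f_{\rho_{nk}}(\omega_{nk}^\sharp)=b_{nk}^{r_n}+\int N(\omega_{nk}^\sharp,z)\frac{|z|^2}{1+|z|^2}\,d\rho_{nk}(z)=O(|b_{nk}^{r_n}|+s_{nk}^{r_n}).
\]
Lemmas \ref{single}(4) and \ref{center} allow us to replace $E_{\rho_{nk}}(\omega_{nk})$ by $f_{\rho_{nk}}(\omega_{nk}^\sharp)$ in \eqref{row}, with a total error $O(\varepsilon_n)$. In the limit,
\[
q=g^\sharp+\gamma+\int_\XX N(g,\cdot)\,d\sigma=K_\Gamma(g)-\kappa g^\sharp.\qedhere
\]
\end{proof}

The classical limit theorem in the plane (see \cite{Rv} and \cite[Sections 8 and 9]{Sato}) states that $\mu_n$ converges weakly to $\nu_*^\Gamma$ if and only if
\begin{equation}\label{gned}
\gamma_n\to\gamma,\qquad\sum_k\frac{z\otimes z}{1+|z|^2}\,d\overline\mu_{nk}(z)\to A\delta_0+\frac{z\otimes z}{1+|z|^2}\,d\Pi(z)\quad\text{weakly on }\C,
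\end{equation}
and that no other limits occur. The trace of the matrix measure on the left is $\sigma_n$. Thus \eqref{gned} means that $m_n(1)$ is bounded, and that every cluster point of $(\gamma_n,\sigma_n)$, with $\sigma_n$ viewed on $\XX$, has characteristics $(\Gamma,0)$.

\begin{prop}\label{forward}
For every triplet $\Gamma$ there is a function $G^\Gamma\in\GG$ which belongs to $\Gamma$. If \eqref{gned} holds, then $G_{S_n}\to G^\Gamma$.
\end{prop}

\begin{proof}
Assume \eqref{gned}. By Lemma \ref{cluster}, every nonzero cluster point of $G_{S_n}$ belongs to $\Gamma$. Suppose that $G_{S_n}\to0$ along a subsequence. The quantity $|G_{S_n/r}(e)|=r|G_{S_n}(re)|$ then tends to $0$ for each fixed $r$, while for fixed $n$ it tends to $1$ as $r\to\infty$. We can therefore choose $r_n\to\infty$ such that $|G_{S_n/r_n}(e)|=1/2$. The measures $\sigma_n$ are bounded and tight on $\C$, so \eqref{rescale} implies $m_n(r_n)\to0$. By Lemma \ref{cluster}, a cluster point $G$ of $G_{S_n/r_n}$ satisfies $G(e)^\sharp=e$. This contradicts $|G(e)|=1/2$.

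Since at most one function belongs to $\Gamma$, the sequence $G_{S_n}$ converges to it. Existence for every $\Gamma$ follows by using the array of $n$th classical convolution roots of $\nu_*^\Gamma$.
\end{proof}

Denote by $\beta^\Gamma$ the measure $\beta_{G^\Gamma}$. It is a probability measure by Lemma \ref{mass}. Explicitly, $G^\Gamma(q)$ is the only solution $g\in\HH$ of $K_\Gamma(g)=q$, and
\[
\beta^\Gamma=\lim_{\eta\to0}\frac1{2\pi}\operatorname{div}_\lambda PG^\Gamma(\lambda,\eta)\,d\lambda.
\]

\begin{thm}\label{main}
Let $\{\mu_{nk}\}$ be an infinitesimal array of probability measures on $\C$, let $c_n\in\C$, and let $T_{n1},\dots,T_{nk_n}$ be free normal operators with distributions $\mu_{n1},\dots,\mu_{nk_n}$. For every triplet $\Gamma$, the following statements are equivalent:
\begin{enumerate}
\item the Brown measures of $S_n=T_{n1}+\cdots+T_{nk_n}+c_n$ converge weakly to $\beta^\Gamma$;
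\item the measures $\mu_{n1}*\cdots*\mu_{nk_n}*\delta_{c_n}$ converge weakly to $\nu_*^\Gamma$;
\item the conditions \eqref{gned} are satisfied.
\end{enumerate}
Moreover, if $\beta_{S_n}$ converges weakly to a probability measure $\beta$, then $\beta=\beta^\Gamma$ for exactly one triplet $\Gamma$.
\end{thm}

\begin{proof}
We recalled above that (2) and (3) are equivalent. Assume (3). By Propositions \ref{forward} and \ref{cont}, $\beta_{S_n}\to\beta^\Gamma$ vaguely. All these measures have mass one, and (1) follows.

Conversely, assume that $\beta_{S_n}$ converges weakly to a probability measure $\beta$. We first show that $m_n(1)$ is bounded. Otherwise $m_n(1)\to\infty$ along a subsequence, and we can choose $r_n$ with $m_n(r_n)=1$. Since $m_n(1)\le2r_n^3$, we have $r_n\to\infty$, and therefore $\beta_{S_n/r_n}\to\delta_0$. Pass to a further subsequence along which $G_{S_n/r_n}$, $\gamma_n^{r_n}$ and $\sigma_n^{r_n}$ have limits $G$, $\gamma$ and $\sigma$. Then $|\gamma|+\sigma(\XX)=1$. Proposition \ref{cont} gives $\beta_G=\delta_0$, so $G\ne0$. By Lemmas \ref{cluster} and \ref{mass}, the characteristics of $(\gamma,\sigma)$ have the form $(\Gamma',0)$, and $G$ belongs to $\Gamma'$. But $\delta_0$ is also the measure associated with the zero triplet. Theorem \ref{inj} gives $\Gamma'=0$, contrary to $|\gamma|+\sigma(\XX)=1$.

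Now consider any cluster point of $(\gamma_n,\sigma_n)$, with characteristics $(\Gamma,\kappa)$. The same argument, with $r_n=1$, shows that $\kappa=0$ and $\beta^\Gamma=\beta$. By Theorem \ref{inj} there is only one such $\Gamma$, and hence \eqref{gned} holds for it. This proves the last assertion, and also that (1) implies (3).
\end{proof}

It follows that convergence of the Brown measures forces the distributions of $|S_n-\lambda|$ to converge weakly for every $\lambda\in\C$. Indeed, $\tau[\eta^2(|S_n-\lambda|^2+\eta^2)^{-1}]$ converges to $\eta\,h(G^\Gamma(\lambda,\eta))$, and this limit tends to $1$ as $\eta\to\infty$.

The homeomorphism property in the next statement was proved for measures on $\R$ in \cite{BNT}.

\begin{cor}
The map $\nu_*^\Gamma\mapsto\beta^\Gamma$ is a weak homeomorphism from the infinitely divisible laws on $\C$ onto a closed set of probability measures. On laws supported by $\R$ it is the Bercovici--Pata bijection.
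\end{cor}

\begin{proof}
Given triplets $\Gamma_n$, let the $n$th row of an array consist of $k_n$ copies of the $k_n$th classical root of $\nu_*^{\Gamma_n}$. By Theorem \ref{main}, we can choose $k_n$ so large that the array is infinitesimal and $\beta_{S_n}$ is within $1/n$ of $\beta^{\Gamma_n}$ in the Prokhorov metric. The first assertion follows by applying the theorem to this array. For an array on $\R$ with real $c_n$, the measure $\beta_{S_n}$ is the free convolution of the row, and the second assertion follows from \cite{BP}.
\end{proof}

As an example, take $\Gamma=(0,\frac12I,0)$. The equation $K_\Gamma(g)=(\lambda,\eta)$ gives $g=(\lambda/(1+x),\eta/x)$, where $x>0$ and $\eta^2=x^2(1+x-|\lambda|^2)/(1+x)^2$. For $|\lambda|<1$ we have $x\to0$ and $Pg\to\lambda$ as $\eta\to0$. Thus $\beta^\Gamma$ is the uniform distribution on the unit disk. For an infinitesimal array of free normal operators, the circular law therefore holds precisely when the classical sums converge to the standard complex Gaussian.

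\section{Summands Which Are Not Normal}

Normality was used in Theorem \ref{weak}, and it is the source of the differential equation in Theorem \ref{inj}. For bounded operators, the continuity of the Brown measure under free addition does not depend on it.

\begin{thm}\label{joint}
Let $X_n,Y_n$ be free operators with $\sup_n(\|X_n\|+\|Y_n\|)<\infty$. Assume that they converge in $*$-distribution to free operators $X,Y$, neither of which is a scalar. Then $\beta_{X_n+Y_n}\to\beta_{X+Y}$ weakly.
\end{thm}

\begin{proof}
An operator in a finite von Neumann algebra has at most countably many eigenvalues, since the traces of the projections onto its eigenspaces have sum at most one. Fix $\lambda\in\C$ which is not the sum of an eigenvalue of $X$ and an eigenvalue of $Y$. We claim that $\limsup_nM_{X_n+Y_n}(\lambda)<\infty$.

Otherwise, along a subsequence, there are $\eta_n$ with $F_n=F_{X_n+Y_n}(\lambda,\eta_n)\to0$. Let $\omega_{n1},\omega_{n2}$ be given by Theorem \ref{sub}. We may assume that $p_{nj}=h(\omega_{nj})/h(F_n)$ converges to some $p_j\in[0,1]$. We have $p_1+p_2\ge1$, because $\omega_{n1}+\omega_{n2}=(\lambda,\eta_n)+F_n$. For $\varepsilon>0$, \eqref{norms} and the Schwarz inequality give
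\[
\frac1{|F_n|}\le\|R_{X_n}(\omega_{n1})\|_1\le\frac{\tau\big(1_{[0,\varepsilon]}(|X_n-P\omega_{n1}|)\big)^{1/2}}{|F_n|\sqrt{p_{n1}}}+\frac1\varepsilon.
\]
Thus $\liminf_n\tau(1_{[0,\varepsilon]}(|X_n-P\omega_{n1}|))\ge p_1$, and similarly for $Y_n$. One of the $p_j$ is positive, so one of the sequences $P\omega_{nj}$ is bounded, and hence both are. We may assume that they converge to $\lambda_1,\lambda_2$, where $\lambda_1+\lambda_2=\lambda$. The projections onto the kernels of $X-\lambda_1$ and $Y-\lambda_2$ then have traces at least $p_1$ and $p_2$. Neither trace equals one, so both are positive. This contradicts the choice of $\lambda$.

By the claim, $L_{X_n+Y_n}(\lambda,\eta)-L_{X_n+Y_n}(\lambda,0)=O(\eta)$ uniformly for large $n$. For fixed $\eta>0$ we have $L_{X_n+Y_n}(\lambda,\eta)\to L_{X+Y}(\lambda,\eta)$. Hence the logarithmic potentials of $\beta_{X_n+Y_n}$ converge almost everywhere to that of $\beta_{X+Y}$. They are bounded in $L^2_{\rm loc}$ because the supports are uniformly bounded, and the result follows by taking Laplacians.
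\end{proof}

\begin{cor}
Let $\{T_{nk}\}$ be an array of operators, free in each row, with $\sup_{n,k}\|T_{nk}\|<\infty$ and $\max_k\|T_{nk}\|_2\to0$. If $S_n=c_n+\sum_kT_{nk}$ converges in $*$-distribution to $S$, then $\beta_{S_n}\to\beta_S$ weakly.
\end{cor}

\begin{proof}
The variances $\|S_n-\tau(S_n)\|_2^2$ converge to some $v\ge0$. For centered free operators, Voiculescu's inequality \cite{Voi} gives $\|\sum x_k\|\le\max\|x_k\|+2(\sum\|x_k\|_2^2)^{1/2}$. So the centered partial sums of the rows are uniformly bounded. If $v=0$, then $S$ is a scalar, and we use Brown's inequality $\int|z|^2d\beta_T(z)\le\|T\|_2^2$ \cite{Brown} for $T=S_n-\tau(S_n)$. If $v>0$, split each row into two groups whose variances tend to $v/2$. Theorem \ref{joint} then applies along any subsequence for which the two centered sums converge in $*$-distribution.
\end{proof}

\end{document}
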